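# Only the reverse SDE averages mixture weights when noise levels disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model encodes the weight of a mode separately at each noise level, and nothing forces the levels to agree. We ask which weight is generated when the score at level $s$ is the exact score of a two-component mixture with weight $\gamma(s)$. For the reverse SDE, the answer is a sensitivity-weighted average of the values $\gamma(s)$, for arbitrary components in any dimension. No other sampler in the usual one-parameter family has this property. If a sampler injects $\eta$ times the noise variance of the reverse SDE, the worst-case factor by which it amplifies small weight errors is exactly $(1+\eta)/(2\sqrt\eta)$. For the probability flow ODE there is no constraint at all: scores that alternate between the weights $0.49$ and $0.50$ can generate a weight above $0.99$. The examples come from a construction in which isotropic noise in high dimension simulates noise whose direction changes with time. With $K$ components, even the reverse SDE amplifies weight errors, by a worst-case factor of order $\sqrt{\log K}$.

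## 1 Introduction

The score of a well-separated mixture barely depends on its weights [2]. Dennehy, Muthukumar, Willett and Chandramoorthy [1] explain why diffusion models recover the weights anyway: the score becomes sensitive at intermediate noise levels. They show that a noisy score at one such level determines the weight. They also bound the error of a network that has learned the scores of one mixture with a slightly wrong weight.

These two results leave a gap. If each level determines the weight only up to an error, different levels will carry different weights. Learned scores are known to be inconsistent across levels [4], and some systems use separate networks for different ranges of noise [3]. The scores then belong to no single distribution, and the sampler must reconcile them.

**We ask whether a weight that is nearly right at every noise level is nearly right in the generated samples.**

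Three atoms show that the answer needs care. Let $P^1=\delta_0$ and $P^0=\frac14\delta_{-4}+\frac34\delta_1$, and let $p^1_s,p^0_s$ be these laws with Gaussian noise of variance $s$ added. Use the weight $\frac12$ below level $s$ and a weight $\gamma'>\frac12$ above it. The probability flow ODE is monotone on the line, so it sends to $0$ the interval $I$ between the $\frac18$ and $\frac58$ quantiles of $\frac12(p^0_s+p^1_s)$. The generated weight is therefore $\frac12+(\gamma'-\frac12)(p^1_s-p^0_s)(I)$. Write $\varphi,\Phi$ for the standard normal density and distribution function. As $s\to\infty$,

$$
4\sqrt s\,(p^1_s-p^0_s)(I)\longrightarrow \varphi(\Phi^{-1}(\tfrac18))-\varphi(\Phi^{-1}(\tfrac58))<0 .
$$

Every level gives $P^1$ at least half of the mass, and the samples give it less.

To measure this effect, index the samplers by $\eta\ge0$, with $\eta=0$ the ODE and $\eta=1$ the reverse SDE. Let $\hat\gamma$ be the generated weight. The *amplification factor* at the true weight $\gamma^*$ is

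$$
\mathcal A_\eta(\gamma^*)=\lim_{\epsilon\downarrow0}\ \sup\ \frac{|\hat\gamma-\gamma^*|}{\epsilon}. \tag{1}
$$

The supremum is over dimensions, pairs of mutually singular components, and choices of $\gamma(\cdot)$ with $|\gamma(s)-\gamma^*|\le\epsilon$ at every level. A sampler that averages has $\mathcal A_\eta=1$. We prove four results.

- The reverse SDE generates an average of the values $\gamma(s)$, however much they vary (Theorem 3.1).
- For every $\eta>0$, $\mathcal A_\eta=(1+\eta)/(2\sqrt\eta)$. This exceeds $1$ unless $\eta=1$ (Theorem 4.1).
- By alternating between any two distinct weights, the ODE can generate approximately any weight (Theorem 4.2).
- For $K$ components and fixed $\eta>0$, the worst-case amplification has order $\sqrt{\log K}$ (Theorem 5.1).

## 2 Preliminaries: diffusion models with level-dependent weights

**Noising process.** Let $P^0\ne P^1$ be probability measures on $\mathbb R^d$, and let $P^\gamma=(1-\gamma)P^0+\gamma P^1$. Draw a label $c\sim\mathrm{Ber}(\gamma)$ and $X_0\sim P^c$. Set $X_s=X_0+W_s$ for a Brownian motion $W$, and let $p_s^\gamma$ be the density of $X_s$. The variance-preserving process of [1] takes this form after dividing by $\sqrt{\alpha_t}$ and putting $s=(1-\alpha_t)/\alpha_t$.

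The responsibility $w_s^\gamma(x)=\mathbb E[c\mid X_s=x]$ satisfies

$$
\frac{p_s^{\gamma'}}{p_s^{\gamma}}=1+\frac{\gamma'-\gamma}{\gamma(1-\gamma)}\,(w_s^\gamma-\gamma),
\qquad
\partial_sw_s^\gamma=\tfrac12\Delta w_s^\gamma+\nabla\log p_s^\gamma\cdot\nabla w_s^\gamma . \tag{2}
$$

As $s$ decreases, $w_s^\gamma(X_s)$ is a bounded martingale that converges to $w_0^\gamma(X_0)$. By Itô's isometry,

$$
\int_a^b\mathbb E|\nabla w^\gamma_s(X_s)|^2\,ds=\operatorname{Var}w^\gamma_a(X_a)-\operatorname{Var}w^\gamma_b(X_b). \tag{3}
$$

**Denoising process.** A *profile* is a function $\gamma:[0,S]\to(0,1)$ that is constant on each of finitely many intervals. The sampler with parameter $\eta\geq0$ starts from $\hat X_S\sim p_S^{\gamma(S)}$. In the reversed time $\tau=S-s$ it solves

$$
d\hat X=\frac{1+\eta}{2}\,\nabla\log p_s^{\gamma(s)}(\hat X)\,d\tau+\sqrt\eta\,dW_\tau . \tag{4}
$$

This is the standard family of samplers [5, 6].

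For a constant profile, $p_s^\gamma$ solves the Fokker–Planck equation of (4). The score is locally Lipschitz and has mean norm at most $\sqrt{d/s}$. By the superposition principle [7] and pathwise uniqueness, the sampler has marginals $p_s^\gamma$ and a limit at $s=0$.

For a general profile, we apply this on each interval. The ratio in (2) is bounded above and below, so for every $\gamma\in(0,1)$,

$$
C^{-1}p_s^{\gamma}\le\operatorname{Law}(\hat X_s)\le C\,p_s^\gamma\qquad(0\le s\le S). \tag{5}
$$

Here $p_0^\gamma$ means $P^\gamma$. The constant $C$ depends only on $\gamma$ and the sequence of values taken by the profile.

**Generated weight.** Let $\hat P$ be the law of $\hat X_0$. We define $\hat\gamma$ as the maximum likelihood weight for infinitely many generated samples, with the components known. It maximizes the function $\mathcal L(\gamma)=\int\log(dP^\gamma/dP^{1/2})\,d\hat P$, which is strictly concave by (5) and satisfies

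$$
\gamma(1-\gamma)\,\mathcal L'(\gamma)=\mathbb E\,w_0^\gamma(\hat X_0)-\gamma . \tag{6}
$$

For mutually singular components, $\hat\gamma$ is simply the probability that a sample lands in component $1$.

## 3 An averaging principle for the reverse SDE

**Theorem 3.1.** *Let $\eta=1$. For all components and all profiles,*

$$
\min_s\gamma(s)\le\hat\gamma\le\max_s\gamma(s).
$$

*More precisely,*

$$
\hat\gamma=\frac{\bar\mu\,\gamma(S)+\int_0^S\mu(s)\gamma(s)\,ds}{\bar\mu+\int_0^S\mu(s)\,ds},
\qquad
\mu(s)=\mathbb E\left[\frac{p_s^{\hat\gamma}}{p_s^{\gamma(s)}}\,|\nabla w_s^{\hat\gamma}|^2(\hat X_s)\right],
$$

*where $\bar\mu>0$ is the variance of $w_S^{\hat\gamma}$ under $p_S^{\hat\gamma}$.*

*Proof.* Fix $\gamma\in(0,1)$ and write $w_s=w_s^\gamma$. Put $k_s=(\gamma(s)-\gamma)/(\gamma(1-\gamma))$ and $f_s=1+k_s(w_s-\gamma)$. By (2), the sampler's drift is $\nabla\log p_s^\gamma+k_s\nabla w_s/f_s$. Itô's formula and (2) give

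$$
d\,w_s(\hat X_s)=k_s\frac{|\nabla w_s|^2}{f_s}\,d\tau+\nabla w_s\cdot dW_\tau .
$$

By (3) and (5), the drift is integrable and the last term is a martingale.

On the lowest interval of the profile, the law of the sampler's path is absolutely continuous with respect to that of the noising process. Hence $w_s(\hat X_s)\to w_0(\hat X_0)$ almost surely. At the top, (2) gives $\mathbb E\,w_S(\hat X_S)=\gamma+k_S\operatorname{Var}_{p_S^\gamma}w_S$. Taking expectations and using (6),

$$
\gamma(1-\gamma)\,\mathcal L'(\gamma)=k_S\operatorname{Var}_{p_S^\gamma}w_S+\int_0^Sk_s\,\mathbb E\frac{|\nabla w_s|^2}{f_s}(\hat X_s)\,ds .
$$

The right side is nonnegative at $\gamma=\min\gamma(s)$ and nonpositive at $\gamma=\max\gamma(s)$. So $\hat\gamma$ lies between these values and $\mathcal L'(\hat\gamma)=0$. Rearranging this equation gives the formula. Finally, $\bar\mu>0$ because Gaussian convolution is injective. ∎

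**Remark 1.** By (2), $|\nabla w_s^\gamma|^2$ is proportional to the squared derivative of the score with respect to the weight. The sensitivity studied in [1] therefore has a second meaning. Measured along the sampler's own path, it determines how much each noise level contributes to the generated weight.

## 4 Amplification by all other samplers

Write $A(\eta)=(1+\eta)/(2\sqrt\eta)$.

**Theorem 4.1 (Exact amplification factor).** *For every $\eta>0$ and $\gamma^*\in(0,1)$, the limit (1) exists and*

$$
\mathcal A_\eta(\gamma^*)=A(\eta).
$$

*In particular, for each $\eta\neq1$ the generated weight can lie outside the range of the profile.*

**Theorem 4.2 (The ODE can generate any weight).** *Let $\eta=0$. Fix distinct weights $\gamma^*,\gamma'\in(0,1)$, a target $\gamma_{\rm out}\in[0,1]$, and $\delta>0$. There are components with disjoint supports in some $\mathbb R^d$, and a profile with values in $\{\gamma^*,\gamma'\}$, such that $|\hat\gamma-\gamma_{\rm out}|<\delta$.*

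*Proof sketch.* The upper bound in Theorem 4.1 follows from Girsanov's theorem (Appendix A).

For the examples, noise a sample to level $s$ and denoise it with the correct scores. Let $M(s)$ be the correlation between its labels before and after. To first order, the influence of an interval of levels on $\hat\gamma$ is the drop in $M$ across it. For the reverse SDE, $M$ decreases. For other samplers it can also rise, and a profile that oscillates in step with $M$ collects its total variation.

We first produce these oscillations in the plane, using noise whose direction changes with time. For the ODE, the same model can be solved beyond first order (Appendix B). We then reproduce the planar model with isotropic noise. Each noise direction is assigned a large block of coordinates that stores one number as the amplitude of a sinusoid. Widely separated frequencies make the blocks lose their information one after another (Appendix C).

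**Remark 2.** The score errors in these theorems are very mild. At every level, the model is the exact score of a mixture with the correct components. If the profile is within $\epsilon$ of $\gamma^*$, the integrated squared score error is $O(\epsilon^2)$, uniformly in the dimension, by (2) and (3).

**Remark 3.** The effect is absent for the two identity-covariance Gaussians analyzed in [1]. Along the line through the means, the drift and the initial law are increasing in $\gamma$, and $w_0^\gamma$ is an increasing function of position. One-dimensional comparison and (6) then keep $\hat\gamma$ in the range of the profile for every $\eta$.

### 4.1 Related Work

**Mixture weights in diffusion models.** The works [1, 14] study how noising makes mixture weights identifiable by score matching. Behjoo and Zhang [15] study inference-time noise for a mixture score with incorrect weights that are the same at all levels. Empirically, class proportions depend on the sampler [16], and departures from an exact denoising process predict disagreement between DDPM and DDIM [17]. We know of no earlier theorem about weights that vary with the noise level.

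**Choice of sampler.** The upper bound in Theorem 4.1 is an application of the usual Girsanov argument [8]. Optimizing such bounds over the diffusion coefficient appears in [9, 10]. A bound on path measures need not reflect the error in the output; see [12] for an analysis beyond path space. Indeed, Cao et al. [11] show that large diffusion coefficients suppress early score errors for a fixed target. Theorem 4.1 shows that the Girsanov constant is nevertheless sharp for every $\eta>0$. This holds even when only the weight is wrong and only one bit of the output is observed.

**Failure of the ODE.** Li, Wei, Chi and Chen [13] show that a small score error does not control the total variation error of a deterministic sampler. Their example uses a discontinuous error that rounds samples to a fine grid, which barely moves them. In Theorem 4.2 every score is an exact mixture score, and almost all of one mode's mass can move to the other.

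**Borrowed ideas.** The noise-and-denoise experiment is used to define critical windows in [18]. Obtaining a bias by alternating two dynamics recalls Parrondo's paradox [19]. Turning a vector at little cost by successive contractions is the dragging effect of Aharonov and Vardi [20]. Appendix C uses Le Cam's local asymptotic normality [21].

## 5 Mixtures with many components

The definitions extend to $K$ components, with $\gamma(s)$ a vector of positive weights. Errors made at different levels can now concern different distinctions between modes, so they accumulate even when $\eta=1$.

**Theorem 5.1.** *Let $\eta>0$, and suppose that $|\gamma_k(s)/\gamma_k^*-1|\le\epsilon<1$ for all $k$ and $s$. With $H$ the Shannon entropy,*

$$
\mathrm{KL}(P^{\gamma^*}\|\hat P)\le A(\eta)^2\Big(\frac{\epsilon}{1-\epsilon}\Big)^2H(\gamma^*).
$$

*Hence $\mathrm{TV}(P^{\gamma^*},\hat P)\le A(\eta)\frac{\epsilon}{1-\epsilon}\sqrt{\frac12\log K}$. Conversely, for $K=2^n$ and uniform $\gamma^*$, there are point-mass components and such a profile with*

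$$
\mathrm{TV}(P^{\gamma^*},\hat P)\ge c_0\min\{1,\epsilon\sqrt{\log K}\},
$$

*where $c_0>0$ is an absolute constant.*

The proof is in Appendix A.

## 6 Conclusion

Sensitivity lets each noise level learn the weight, but the sampler determines how the levels are combined. For two components, the reverse SDE averages them, so level-by-level accuracy passes to the samples without loss. Every other stochastic sampler in the family can lose exactly the factor $A(\eta)$. The ODE admits no dimension-free guarantee.

**Limitations.** We treat continuous time and exact initialization. Theorem 4.1 is sharp to first order in the weight error, and we do not determine the exact range of $\hat\gamma$ for large errors when $\eta\notin\{0,1\}$. The extremal examples use many switches and a very large dimension, which we do not quantify. The worst case in a fixed dimension remains open.

## References

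1. A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.
2. F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR 2023.
3. Y. Balaji et al. eDiff-I: text-to-image diffusion models with an ensemble of expert denoisers. arXiv:2211.01324.
4. C.-H. Lai et al. FP-Diffusion: improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. ICML 2023.
5. Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.
6. T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS 2022.
7. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. Electron. J. Probab. 21, 2016.
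8. S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR 2023.
9. M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
10. Y. Chen et al. Probabilistic forecasting with stochastic interpolants and Föllmer processes. ICML 2024.
11. Y. Cao, J. Chen, Y. Luo, X. Zhou. Exploring the optimal choice for generative processes in diffusion models: ordinary vs stochastic differential equations. NeurIPS 2023.
12. G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
13. G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
14. B. Lütke Schwienhorst, N. Klein, J. Lederer. Diffusion-based denoising beats vanilla score matching in parameter estimation. arXiv:2605.22950.
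15. H. Behjoo, Y. Zhang. Inference-time noise as a control axis for frozen diffusion models. arXiv:2612.01015.
16. S. C. Khilar. When does a diffusion model decide what to draw? arXiv:2610.05645.
17. Is your conditional diffusion model actually denoising? arXiv:2512.18736.
18. M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. arXiv:2403.01633.
19. G. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. Nature 402, 1999.
20. Y. Aharonov, M. Vardi. Meaning of an individual "Feynman path". Phys. Rev. D 21, 1980.
21. A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
22. S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

## Appendix A Bounds from Girsanov's theorem

Let $\eta>0$ and $f_s=p_s^{\gamma(s)}/p_s^{\gamma^*}$. Suppose that $f_s\ge f_{\min}$ everywhere, where $0<f_{\min}\le1$. All expectations in this appendix are under $p_s^{\gamma^*}$.

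The drift in (4) differs from the correct drift by $\frac{1+\eta}2\nabla\log f_s$. Girsanov's theorem, localized as in [8], and data processing give

$$
\mathrm{KL}(P^{\gamma^*}\|\hat P)\le-\mathbb E\log f_S+\frac{A(\eta)^2}{2}\int_0^S\mathbb E|\nabla\log f_s|^2\,ds .
$$

We have $\mathbb Ef_S=1$ and $A(\eta)\ge1$, and $x-1-\log x\le(x-1)^2/(2f_{\min}^2)$ for $x\ge f_{\min}$. Therefore

$$
\mathrm{KL}(P^{\gamma^*}\|\hat P)\le\frac{A(\eta)^2}{2f_{\min}^2}\Big(\mathbb E(f_S-1)^2+\int_0^S\mathbb E|\nabla f_s|^2\,ds\Big). \tag{7}
$$

### A.1 Upper bound in Theorem 4.1

Take $f_{\min}=1-\epsilon/\min(\gamma^*,1-\gamma^*)$. By (2) and (3), the bracket in (7) is at most $\epsilon^2/(\gamma^*(1-\gamma^*))$. Applying data processing to the label gives

$$
\mathrm{KL}\big(\mathrm{Ber}(\gamma^*)\,\|\,\mathrm{Ber}(\hat\gamma)\big)\le\frac{A(\eta)^2\epsilon^2}{2\gamma^*(1-\gamma^*)f_{\min}^2}.
$$

Pinsker's inequality gives $|\hat\gamma-\gamma^*|=O(\epsilon)$. Expanding the left side to second order then gives $|\hat\gamma-\gamma^*|\le A(\eta)\epsilon+O(\epsilon^2)$. The implied constant depends only on $\eta$ and $\gamma^*$. ∎

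### A.2 Proof of Theorem 5.1

Let $w_s=(w_{s,k})_k$ be the responsibilities under $\gamma^*$, and put $I_s=\mathbb E\,\mathrm{KL}(w_s\|\gamma^*)\le H(\gamma^*)$. Itô's formula for the martingales $w_{s,k}$ gives

$$
-I_s'=\tfrac12\sum_k\mathbb E\big[|\nabla w_{s,k}|^2/w_{s,k}\big].
$$

We have $f_s\ge1-\epsilon$ and

$$
f_s-1=\sum_k\big(\gamma_k(s)/\gamma_k^*-1\big)(w_{s,k}-\gamma_k^*).
$$

Pinsker's inequality gives $\mathbb E(f_S-1)^2\le2\epsilon^2I_S$. Cauchy–Schwarz gives $\mathbb E|\nabla f_s|^2\le-2\epsilon^2I_s'$. Substituting into (7) proves the upper bound.

For the converse, place the components at $(R\xi_1,\dots,R^n\xi_n)$ for $\xi\in\{\pm1\}^n$, and take $S=R^{2n+2}$. Use the weights $2^{-n}(1+\epsilon\xi_j)$ for $s\in[R^{2j-1},R^{2j+1})$, where $1\le j\le n$. Use uniform weights at all other levels. The coordinates of the sampler are then independent.

Apply (7) to coordinate $j$ alone, with reference weight $(1+\epsilon)/2$ and scalar responsibility $w_s$. By (3), the resulting bound is at most a constant times

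$$
\big(\operatorname{Var}w_0-\operatorname{Var}w_{R^{2j-1}}\big)+\operatorname{Var}w_{R^{2j+1}}.
$$

This tends to $0$ as $R\to\infty$, because the signal-to-noise ratios at the two levels are $R$ and $1/R$. So the law of the generated signs tends to $\mathrm{Ber}(\frac{1+\epsilon}2)^{\otimes n}$. Its total variation distance from the uniform law has order $\min\{1,\epsilon\sqrt n\}$. ∎

## Appendix B A planar model with anisotropic noise

Choose $z$ with $1-\Phi(z)=\gamma^*$, and let $U=\{x\in\mathbb R^2:x_1>z\}$. Let $\pi^1$ and $\pi^0$ be $\mathcal N(0,I)$ conditioned on $U$ and on its complement. Their mixtures $\pi^\gamma$ satisfy $\pi^{\gamma^*}=\mathcal N(0,I)$. Write $\pi_\Sigma^\gamma=\pi^\gamma*\mathcal N(0,\Sigma)$. With $J=(I+\Sigma)^{-1}$,

$$
\frac{\pi_\Sigma^\gamma(x)}{\mathcal N(x;0,I+\Sigma)}=1+\frac{\gamma-\gamma^*}{\gamma^*(1-\gamma^*)}\left[\Phi\Big(\frac{(Jx)_1-z}{\sqrt{1-J_{11}}}\Big)-\gamma^*\right]. \tag{8}
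$$

Let $\Sigma(t)$, $0\le t\le T$, be a Lipschitz increasing path of covariance matrices, and let $\gamma(t)$ be a profile. The *planar sampler* starts from $Z_T\sim\pi_{\Sigma(T)}^{\gamma(T)}$ and solves

$$
dZ=\frac{1+\eta}2\,\Sigma'\,\nabla\log\pi_{\Sigma(t)}^{\gamma(t)}(Z)\,d\tau+\sqrt{\eta\Sigma'}\,dW_\tau,\qquad\tau=T-t. \tag{9}
$$

Its *output weight* is $\mathbb P(Z_0\in U)$. This is unchanged by reparametrizing $t$.

Call the path and profile *admissible* if:

- $\Sigma(0)=0$ and $\Sigma'=bb^\top$ for a bounded, piecewise continuous $b:[0,T]\to\mathbb R^2$;
- the profile equals $\gamma^*$ up to some time $t_1$ with $\Sigma_{11}(t_1)>0$.

By (8), the drift is then globally Lipschitz. As in Section 2, the sampler is exact on each interval of the profile, and $Z_0$ has a density.

**Proposition B.1 (Simulation).** *Fix $\eta\ge0$, an admissible path and profile, and $\delta>0$. There are components with disjoint supports in some $\mathbb R^d$, and a profile with the same sequence of values, for which (4) generates a weight within $\delta$ of the planar output weight.*

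We prove this in Appendix C. It reduces the remaining claims to the planar model.

### B.1 Whitening

Given a bounded, piecewise continuous control $a(t)\in\mathbb R^2$, solve $\mathsf R'=\mathsf Raa^\top$ with $\mathsf R(0)=I$. Set $b=\sqrt2\,\mathsf Ra$. Then $\mathsf R\mathsf R^\top=I+\Sigma$.

Let $g=\mathsf R^{-1}Z$, and let $f_t(g)$ denote the ratio (8) at weight $\gamma(t)$. Since $(\mathsf R^{-1})'=-aa^\top\mathsf R^{-1}$, equation (9) becomes

$$
dg=-\eta\,aa^\top g\,d\tau+(1+\eta)\,aa^\top\nabla\log f_t(g)\,d\tau+\sqrt{2\eta}\,a\,dW_\tau, \tag{10}
$$

where $W$ is now scalar. Define two vectors by

$$
v'=-aa^\top v,\qquad u'=-\eta\,aa^\top u,\qquad u(0)=v(0)=e_1 .
$$

Let $\xi\sim\mathcal N(0,I)$ be a clean sample, and let $g\sim\mathcal N(0,I)$ be its whitened noisy version at time $t$. Since $v=\mathsf R^{-1}e_1$,

$$
\xi_1\mid g\ \sim\ \mathcal N\big(\langle v,g\rangle,\,1-|v|^2\big).
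$$

For the constant profile $\gamma^*$, equation (10) is linear and $\langle u,g\rangle$ is a martingale. So if $\hat\xi$ is obtained by denoising $g$, the pair $(\xi_1,\hat\xi_1)$ is jointly Gaussian, with standard marginals and correlation $m(t)=\langle u(t),v(t)\rangle$. It follows that

$$
\mathbb P(\hat\xi\in U\mid\xi\in U)-\mathbb P(\hat\xi\in U\mid\xi\notin U)=\Psi(m(t)). \tag{11}
$$

Here $\Psi(m)$ is the correlation between the indicators that two $m$-correlated standard normals exceed $z$. It is continuous and increasing on $[0,1]$ and smooth on $[0,1)$, with $\Psi(0)=0$ and $\Psi(1)=1$.

### B.2 Lower bound in Theorem 4.1

**Lemma B.2.** *Let $0=t_0<\dots<t_k=T$, with $\Sigma_{11}(t_1)>0$. Let $\sigma=\sigma_i$ on the $i$-th interval, where $\sigma_1=\sigma_k=0$. As $\epsilon\to0$, the profile $\gamma^*+\epsilon\sigma$ has output weight*

$$
\gamma^*-\epsilon\int_0^T\sigma\,d\Psi(m)+o(\epsilon).
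$$

*Proof.* Write $\gamma_i=\gamma^*+\epsilon\sigma_i$ and $\pi_i^\gamma=\pi^\gamma_{\Sigma(t_i)}$. Let $Q_i$ be the sampler's transition kernel from $t_i$ to $0$. Exactness on each interval gives

$$
\pi_{i+1}^{\gamma_{i+1}}Q_{i+1}=\pi_i^{\gamma_{i+1}}Q_i=\pi_i^{\gamma_i}Q_i+\epsilon(\sigma_{i+1}-\sigma_i)(\pi_i^1-\pi_i^0)Q_i .
$$

Also, $\pi_1^{\gamma_1}Q_1=\pi^{\gamma^*}$.

By (8), the drift differs uniformly by $O(\epsilon)$ from the drift at $\epsilon=0$. Grönwall's inequality and (11) give $(\pi_i^1-\pi_i^0)Q_i(U)\to\Psi(m(t_i))$, since the limiting laws give no mass to $\partial U$. The output weight is thus

$$
\gamma^*+\epsilon\sum_{i=1}^{k-1}(\sigma_{i+1}-\sigma_i)\Psi(m(t_i))+o(\epsilon).
$$

Summation by parts finishes the proof. ∎

For $\eta=1$, the constant profile $\gamma^*+\epsilon$ gives the lower bound. Suppose $\eta\ne1$, write $A=A(\eta)>1$, and fix a small $\delta>0$.

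On $[0,1]$, take $\sigma=0$ and $a=(\sqrt\delta,\sqrt{1-\delta})$. At time $1$, the Gram matrix of $(v,u)$ is

$$
(1-\delta)\mathbf 1\mathbf 1^\top+\delta\,qq^\top,\qquad \mathbf 1=(1,1),\quad q=(e^{-1},e^{-\eta}).
$$

In particular $|v(1)|<1$, so $\Sigma_{11}(1)>0$.

For $t=1+r$ with $0\le r\le1-2\delta$, let $\sigma$ be a $\pm1$-valued square wave with period $h$ and mean $1/A$. Define $a$ by

$$
\langle a,v\rangle=\frac1{\sqrt2},\qquad\langle a,u\rangle=\frac{\sigma}{\sqrt{2\eta}} .
$$

This determines $a$ as long as $u$ and $v$ are linearly independent, and it gives

$$
(|v|^2)'=(|u|^2)'=-1,\qquad m'=-A\sigma .
$$

Since $\int_1^{1+r}A\sigma=r+O(h)$, the Gram matrix at time $1+r$ is

$$
(1-\delta-r)\mathbf 1\mathbf 1^\top+\delta\,qq^\top+O(h).
$$

The vector $q$ is not parallel to $\mathbf 1$, because $\eta\ne1$. For small $h$, the Gram matrix is therefore uniformly positive definite, so the control exists and is bounded on the whole interval. Append a final interval on which $a=0$ and $\sigma=0$.

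Because $\sigma^2=1$ on the middle interval, the coefficient of $\epsilon$ in Lemma B.2 is

$$
A\int_0^{1-2\delta}\Psi'\big(1-\delta+\delta e^{-1-\eta}-r+O(h)\big)\,dr .
$$

Its limit as $h\to0$ is at least $A\,[\Psi(1-\delta)-\Psi(2\delta)]$, which tends to $A$ as $\delta\to0$.

For each fixed $\delta,h,\epsilon$, apply Proposition B.1 with accuracy $\epsilon^2$. The lower limit in (1) is then at least $A$. Together with Appendix A.1, this proves Theorem 4.1. ∎

### B.3 Proof of Theorem 4.2

Let $\eta=0$. At weight $\gamma'$, formula (8) gives $\nabla\log f_t(g)=\psi(\langle v,g\rangle,|v|)\,v$, where

$$
\psi(x,r)=\partial_x\log\left(1+\frac{\gamma'-\gamma^*}{\gamma^*(1-\gamma^*)}\Big[\Phi\Big(\frac{x-z}{\sqrt{1-r^2}}\Big)-\gamma^*\Big]\right).
$$

For $r\le\frac12$, this function is bounded and Lipschitz. It never vanishes and has the sign of $\gamma'-\gamma^*$. Since $dv/d\tau=aa^\top v$, equation (10) reduces to

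$$
dg=\begin{cases}\psi(\langle v,g\rangle,|v|)\,dv&\text{where the profile is }\gamma',\\ 0&\text{where the profile is }\gamma^*.\end{cases} \tag{12}
$$

We may prescribe any piecewise $C^1$ path $v$ from $e_1$ along which $\langle v',v\rangle$ is negative and bounded away from zero. Indeed, the control $a=v'/\sqrt{-\langle v',v\rangle}$ produces it.

Fix $\kappa\ne0$ and a small $h>0$. Use the following path and profile.

1. With profile $\gamma^*$, let $v$ spiral from $e_1$ to $\frac12e_2$, its length decreasing at a constant rate.
2. Write $v=r(\sin\phi,\cos\phi)$. Let $\phi$ make $\lceil2|\kappa|/h\rceil$ round trips between $0$ and $h$ at unit speed, while $r$ decreases at a constant rate from $\frac12$ to $\frac12-h$. Use the weight $\gamma'$ on the strokes where $d\phi/d\tau$ has the sign of $\kappa$, and $\gamma^*$ on the others.
3. Append an interval with $a=0$ and profile $\gamma^*$, so that the sampler starts from $g\sim\mathcal N(0,I)$.

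The strokes with weight $\gamma'$ have total duration $2|\kappa|+O(h)$. On them,

$$
v=\tfrac12e_2+O(h),\qquad dv/d\tau=\tfrac12\operatorname{sign}(\kappa)\,e_1+O(h).
$$

By (12) and Grönwall's inequality, as $h\to0$ the sampler converges to the shear

$$
(g_1,g_2)\longmapsto\big(g_1+\kappa\,\psi(g_2/2,\tfrac12),\ g_2\big).
$$

The output weight therefore tends to $\mathbb E\,\Phi\big(\kappa\,\psi(g_2/2,\frac12)-z\big)$. This is continuous in $\kappa$. Since $\psi$ has a strict constant sign, its limits as $\kappa\to\pm\infty$ are $0$ and $1$, in some order. Choose $\kappa$, then $h$, and apply Proposition B.1. ∎

## Appendix C Proof of Proposition B.1

### C.1 Reduction to exponential schedules

Keep the profile fixed. The planar output weight is continuous under perturbations in which $\Sigma(0)\to0$ and $\Sigma'$ converges boundedly in $L^1$. To see this, note from (8) that the score is Lipschitz in $x$, and Lipschitz in $\Sigma$ with constant $O(1+|x|)$. This holds as long as $\Sigma$ is bounded and either $\gamma=\gamma^*$ or $\Sigma_{11}$ is bounded away from zero. Also, $\sqrt{\Sigma'}$ converges in $L^2$. Grönwall's inequality gives convergence of $Z_0$ in law, and the limit has a density.

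After approximating $b$ and rescaling time, we may thus assume that $T=n$ and that $b=b_j$ on $(j-1,j)$, where $b_1,\dots,b_n$ span $\mathbb R^2$. Let $\mathsf B$ be the $2\times n$ matrix with these columns. For a large $\Omega$ and $s\in[0,1]$, define

$$
\omega_j=\Omega^j,\qquad\lambda_j(s)=e^{-\omega_j^2(1-s)},\qquad\Lambda=\operatorname{diag}(\lambda_j),\qquad\Sigma_s=\mathsf B\Lambda(s)\mathsf B^\top .
$$

Reparametrize by $t(s)=\sum_j\lambda_j(s)$, holding the path constant on the vanishing interval $[0,t(0)]$.

Since $\lambda_{j+1}=\lambda_j^{\Omega^2}$, at most one $\lambda_j$ can stay away from both $0$ and $1$ as $\Omega\to\infty$. Hence, at fixed $t$,

$$
\lambda_j\to\min\{1,(t-j+1)_+\}.
$$

The derivatives $d\lambda_j/dt$ lie in $[0,1]$, so they converge in $L^1$ to the indicators of $(j-1,j)$.

For large $\Omega$, the planar sampler with path $\Sigma_s$ and profile $\gamma(t(s))$ therefore has nearly the original output weight. We use this profile, with $S=1$, in (4). Until the last paragraph of the proof, $\Omega$ is fixed and constants may depend on it.

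### C.2 The components

Let $N\to\infty$, and put $r_j(s)=\sqrt{2/(N\lambda_j(s))}$. Let $\Pi$ be the orthogonal projection onto $\ker\mathsf B$, and let $\mathsf B^+$ be the pseudoinverse. A sample from $P^c$ on $\mathbb R^{nN+1}$ is drawn as follows.

1. Draw independent $\xi\sim\pi^c$ and $G\sim\mathcal N(0,I_n)$. Set $\theta=\mathsf B^+\xi+N^{1/10}\,\Pi G$, so that $\mathsf B\theta=\xi$.
2. Given $\theta$, draw independent coordinates $x_{ji}$, for $j\le n$ and $i\le N$, with densities
$$
\big(1+[r_j(0)\theta_j]\sin\omega_jx\big)\,\mathcal N(x;0,N^4).
$$
The brackets denote clipping to $[-\frac12,\frac12]$.
3. Set the last coordinate to $c/N$.

The last coordinate makes the supports disjoint. Under $P^\gamma$, the density of $\theta$ is proportional to $\pi^\gamma(\mathsf B\theta)\exp(-|\Pi\theta|^2/(2N^{1/5}))$.

Define the statistics

$$
O_j(s,y)=\sqrt{\frac{2\lambda_j(s)}{N}}\ \sum_{i=1}^N\sin\omega_jy_{ji},\qquad Z=\mathsf BO .
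$$

They satisfy the exact identities

$$
\partial_sO_j=\tfrac12\omega_j^2O_j,\qquad\Delta O_j=-\omega_j^2O_j . \tag{13}
$$

We will show that $Z$, evaluated along the isotropic sampler, converges to the planar sampler.

### C.3 Estimates at a fixed noise level

Let $\gamma$ be any value of the profile, and let $Y\sim p_s^\gamma$ be drawn jointly with $\theta$. The event

$$
\Big\{|\theta|\le N^{1/8},\ \max_{j,i}|Y_{ji}|\le N^{2.1}\Big\}
$$

fails with probability smaller than every power of $1/N$. The quantities below have polynomially bounded moments, so we may work on this event. On it, there is no clipping for large $N$.

With $\rho=N^4/(N^4+s)$, the density of $Y_{ji}$ given $\theta$ is

$$
\big(1+r_j(0)\theta_j\,e^{-\rho\omega_j^2s/2}\sin\rho\omega_jy\big)\,\mathcal N(y;0,N^4+s).
$$

Since $1-\rho\le N^{-4}$, the first factor is

$$
1+r_j(s)\theta_j\sin\omega_jy+O(N^{-1.9}). \tag{14}
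$$

The logarithmic derivative of the density in $y$ is

$$
r_j(s)\theta_j\,\omega_j\cos\omega_jy+O(N^{-3/4}). \tag{15}
$$

Up to exponentially small errors,

$$
\mathbb E[\sin\omega_jY_{ji}\mid\theta]=\tfrac12r_j(s)\theta_j,\qquad \mathbb E[\cos2\omega_jY_{ji}\mid\theta]=0 .
$$

Put $\zeta=\theta-O$. Conditional independence gives, uniformly in $s\in[0,1]$,

$$
\mathbb E|\zeta|^2=O(1),\qquad\frac2N\sum_i\cos^2\omega_jY_{ji}=1+O_{L^2}(N^{-1/2}). \tag{16}
$$

By the Berry–Esseen theorem applied given $\theta$, the vector $\zeta$ is asymptotically $\mathcal N(0,\Lambda)$ and independent of $\xi$. Thus $Z=\xi-\mathsf B\zeta$ is bounded in $L^2$, and

$$
(\xi,Z)\Rightarrow(\xi,\ \xi+\Sigma_s^{1/2}G'),\qquad G'\sim\mathcal N(0,I_2)\text{ independent of }\xi. \tag{17}
$$

The score of $p_s^\gamma$ is the posterior mean of the score given $\theta$. So (15) and (16) give, uniformly in $s$,

$$
\nabla O_j\cdot\nabla O_k=\mathbf 1_{j=k}\,\omega_j^2\lambda_j+o_{L^1}(1),\qquad
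\nabla\log p_s^\gamma\cdot\nabla O_j=\omega_j^2\,\mathbb E[\theta_j\mid Y]+o_{L^1}(1). \tag{18}
$$

**Lemma C.1.** *For each $s\in(0,1]$,*

$$
\mathbb E[\zeta\mid Y]-\Lambda\mathsf B^\top\nabla\log\pi_{\Sigma_s}^\gamma(Z)\longrightarrow0\quad\text{in }L^1 .
$$

*Both terms are bounded in $L^2$, uniformly in $N$ and $s$.*

*Proof.* The $L^2$ bounds follow from (16) and the linear growth of the planar score.

Expand the logarithm of (14) to second order and use (16). Up to a term independent of $\vartheta$, the log-likelihood of a candidate value $\vartheta$ of $\theta$ is

$$
-\sum_j\frac{(\vartheta_j-O_j)^2}{2\lambda_j}+o_{\mathbb P}(1),
$$

uniformly over $|\vartheta|\le N^{1/8}$. The cubic remainder is $O(N^{-1/2}|\vartheta|^3)=O(N^{-1/8})$. The last coordinate contributes $o_{\mathbb P}(1)$ because $s>0$ is fixed.

Now put $\vartheta=O+x$. Since $|O|=O_{\mathbb P}(N^{1/10})$, the factor $\exp(-|\Pi\vartheta|^2/(2N^{1/5}))$ is constant up to $1+o_{\mathbb P}(1)$ as $x$ ranges over a fixed ball. On that ball, the posterior density of $\zeta$ is therefore proportional, up to a uniform factor $1+o_{\mathbb P}(1)$, to

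$$
\nu_Z(x)=\frac{\pi^\gamma(Z+\mathsf Bx)\,\mathcal N(x;0,\Lambda)}{\pi^\gamma_{\Sigma_s}(Z)} .
$$

The posterior second moment of $\zeta$ has bounded expectation by (16). The same is true for $\nu_Z$, which is within a constant factor of a Gaussian density with bounded covariance and mean linear in $Z$. Letting the ball grow, we see that the difference of the two means tends to zero in probability. By the $L^2$ bounds, it also tends to zero in $L^1$.

Gaussian integration by parts shows that the mean of $\nu_Z$ is $\Lambda\mathsf B^\top\nabla\log\pi^\gamma_{\Sigma_s}(Z)$. ∎

### C.4 Convergence of the sampler

By (4), (13) and Itô's formula, the drift of $O_j(s,\hat X_s)$ in reversed time is

$$
\frac{1+\eta}2\big(-\omega_j^2O_j+\nabla\log p_s^{\gamma}\cdot\nabla O_j\big),
$$

where $\gamma$ is the current value of the profile.

By (5), every $L^1$ estimate of C.3 also holds under the law of $\hat X_s$. We have $\Sigma_s'=\mathsf B\operatorname{diag}(\omega_j^2)\Lambda\mathsf B^\top$. So (18), Lemma C.1 and bounded convergence show that $Z_s=\mathsf BO(s,\hat X_s)$ satisfies

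$$
dZ=\Big(\frac{1+\eta}2\,\Sigma_s'\,\nabla\log\pi_{\Sigma_s}^{\gamma}(Z)+\mathcal E_s\Big)d\tau+d\mathcal M,\qquad\int_0^1\mathbb E|\mathcal E_s|\,ds\to0 .
$$

Here $\mathcal M$ is a continuous martingale whose quadratic covariation converges in probability to $\eta\int\Sigma'_s\,d\tau$.

We use the martingale central limit theorem [22, Chapter 7] in the following form. Continuous martingales started at zero, whose quadratic covariations converge in probability to a continuous deterministic limit, converge in law to the Gaussian martingale with that covariation. The limit is independent of the initial data.

The initial law of $Z$ converges to the planar one by (17). Since the drift is Lipschitz, the solution depends continuously on the initial value and the driving path. Hence $Z_0$ converges in law to the endpoint of the planar sampler of C.1. In particular, $\mathbb P(Z_0\in U)$ converges to its output weight.

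It remains to compare the event $\{Z_0\in U\}$ with the label of $\hat X_0$. Under $P^{\gamma^*}$, (17) shows that their probability of disagreement tends to

$$
\mathbb P\big(\mathbf 1_U(\xi)\ne\mathbf 1_U(\xi+\Sigma_0^{1/2}G')\big).
$$

Under $\hat P$, the probability is at most $C$ times larger, by (5). The constant $C$ depends only on the sequence of profile values, and hence on neither $N$ nor $\Omega$. Finally, $\Sigma_0\to0$ as $\Omega\to\infty$. Choosing $\Omega$ large and then $N$ large proves the proposition. ∎
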